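# Softmax Policy Gradient for Improper Reinforcement Learning: Unconditional Convergence and the Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Softmax Policy Gradient for mixing $M$ given controllers of a Markov decision process. Zaki et al. (2022) bounded its suboptimality by $O(M/(c_t^2t))$ under a sign condition on advantages. Here $c_t$ is a trajectory-dependent probability, which they conjectured stays away from zero.

We show that on every finite MDP, with any controllers and any initialization, the mixtures converge to a first-order stationary point of the simplex. With step size $\eta$, the value approaches its limit as $(\Lambda+o(1))/(\eta t)$, where $\Lambda\le\lfloor M^2/4\rfloor/M$, and this constant is attained. The limit is optimal whenever all stationary mixtures are, a strictly weaker requirement than the sign condition. The conjecture then holds if the optimum is unique, but it can fail with ties. We also give an explicit finite-time bound and a nearly matching lower bound on its exponent. The main tool is an expansion of the parameters in iterated logarithms, which also removes the isolated-stationary-points assumption for softmax gradient play in Markov potential games.

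## 1 Introduction

A designer who already has several controllers for a system may do better by randomizing among them than by selecting one. Zaki et al. (2022) call this *improper* reinforcement learning, and tune the mixture by gradient ascent on softmax weights. Their main convergence result (Theorem 4.2 there) is

$$V^{\pi^*}(\rho)-V^{\pi_t}(\rho)=O\Big(\frac{M\gamma^2}{t\,c_t^2(1-\gamma)^3}\Big),\qquad c_t=\min_{i\le t}\ \min_{m:\pi^*(m)>0}\pi_i(m).\tag{1}$$

They give no lower bound on $c_t$ for general MDPs, so (1) does not establish convergence. Its proof also uses a sign condition, stated in their appendix and called (Z) below. We will see that (Z) makes one of the base controllers optimal, so it excludes the problems in which mixing helps.

**Overview of the approach.** The value is a rational function of the exponentials of the parameters. Resolution of singularities gives an approximate Euler identity for such functions, which identifies the part of the parameter vector that grows like $\log t$. After this part is removed, a perturbed problem of the same kind remains, on the time scale $\log t$. Repeating the argument determines the parameters up to $o(1)$.

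**Our Contributions.**

- Without structural assumptions, we prove that the mixtures converge to a stationary point, and we find the best possible constant in the asymptotic $1/t$ rate (Theorem 4.2).
- We obtain global optimality without $c_t$, under a condition that allows strictly improper optima (Corollary 4.3). The conjecture on $c_t$ is true for a unique optimum and false in general (Proposition 4.6).
- We prove an explicit $O(t^{-1/M})$ bound valid at all times. No instance-uniform exponent above $1/(M-1)$ is possible (Theorem 4.7).
- We extend Theorem 4.2 to products of simplices. For gradient play, this answers an open question of Zhang et al. (2022) (Section 5).

**Related Work (brief).**

**Policy gradient.** For tabular MDPs, Agarwal et al. (2021) proved that the values of softmax policy gradient converge to the optimum. Mei et al. (2020) and Liu et al. (2024) proved upper and lower bounds of order $1/t$ with instance-dependent constants. Li et al. (2021) showed that the initial phase can be exponentially long. The convergence proofs use improvement at every state, which fails for mixtures. In Markov potential games, Zhang et al. (2022) proved convergence assuming that stationary policies are isolated. Iterate convergence has recently been studied for other updates, namely policy mirror descent (Li and Wei, 2026) and follow-the-regularized-leader (Anagnostides et al., 2026).

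**Improper learning with given base controllers.** Finding the best mixture is NP-hard in general (Vlassis et al., 2012; Banijamali et al., 2019).

**Gradient trajectories.** For analytic objectives, bounded trajectories converge by Łojasiewicz's argument (Absil et al., 2005). Ours are typically unbounded. Soudry et al. (2018) found iterated-logarithm expansions for the convex problem of separable linear classification. Lyu and Li (2020) and Ji and Telgarsky (2020) studied limiting directions for homogeneous networks, and Do et al. (2026) study the gradient conjecture at infinity. A limiting direction is not enough here, because the softmax depends on bounded differences between parameters. Our proof borrows the normalized margin from Lyu and Li. It borrows finitely many characteristic exponents and control functions from Kurdyka et al. (2000).

## 2 Motivating Examples

### 2.1 A Tree with Two Controllers

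Start at the root of a binary tree of depth three. Controller $m\in\{1,2\}$ takes branch $m$. A reward is paid only on the third move, after which the process is absorbed. Let $p$ be the probability of controller 1.

If paths beginning with $12$ pay 1 and all others pay 0, the value is $\gamma^2p(1-p)$. Both controllers are worthless and their even mixture is optimal. Condition (Z) fails, but our global guarantees apply.

Suppose instead that $111$ pays 1, paths beginning with $2$ pay $7/8$, and all others pay 0. The value $\gamma^2(p^3+\frac78(1-p))$ is decreasing on $[0,\frac12]$. Gradient ascent from $p=\frac12$ therefore never exceeds $\frac78\gamma^2$, although the optimum is $\gamma^2$. So a theorem covering all MDPs cannot promise global optimality.

### 2.2 A Two-State System with a Near Tie

Fix $M\ge3$, $\varepsilon\in[0,\frac12]$ and $\gamma=\frac12$. There are two states $\mathsf a,\mathsf b$, and the initial state is uniform. Controller 2 moves to $\mathsf b$, and all others move to $\mathsf a$. Controller 1 earns $1-\varepsilon/2$ and controller 2 earns 1. Every other controller earns $\frac12$ in $\mathsf a$ and 0 in $\mathsf b$.

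This system satisfies (Z). Controller 2 is optimal, but controller 1 looks better while the poor controllers are still in use. This effect yields both of our negative results.

## 3 Problem Statement and Notation

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$, initial distribution $\mu$, and stationary controllers $K_1,\dots,K_M$. A *mixture* is a probability vector $\pi$ on $[M]$, from which a controller is drawn independently in each round. Write $P_\pi$ and $r_\pi$ for the resulting transition matrix and reward vector. Then

$$V(\pi):=V^\pi(\mu)=\mu^\top(I-\gamma P_\pi)^{-1}r_\pi$$

is a rational function with no pole on the simplex. Let $V^*$ be its maximum.

**The Softmax Policy Class.** Let $\pi_\theta(m)=e^{\theta(m)}/\sum_je^{\theta(j)}$. Let $d^\pi_\mu$ be the normalized discounted visitation measure, and $\tilde A^\pi(s,m)$ the advantage of using $K_m$ once in state $s$. Denote by $A_m(\pi)$ the derivative of $V$ at $\pi$ in the direction $e_m-\pi$. By the policy gradient theorem,

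$$A_m(\pi)=\frac1{1-\gamma}\sum_sd^\pi_\mu(s)\tilde A^\pi(s,m),\qquad \frac{\partial V(\pi_\theta)}{\partial\theta(m)}=\pi_\theta(m)A_m(\pi_\theta).\tag{2}$$

A mixture is *stationary* if $A_m(\pi)\le0$ for all $m$. This is stronger than vanishing of the softmax gradient, which happens at every vertex. Unmarked norms are Euclidean.

**Conditions for global optimality.** Our main theorem needs none of the following conditions. They are used only to compare with $V^*$.

- **(Z)** $\mu$ has full support, and an optimal $\pi^*$ satisfies $\sum_m\pi^*(m)\tilde A^\pi(s,m)\ge0$ for all $s$ and $\pi$.
- **(G)** For some mixture $\pi^*$ and some $\Gamma\ge1$, every $\pi$ satisfies $V^*-V(\pi)\le\Gamma\sum_m\pi^*(m)A_m(\pi)$.
- **(S)** Every stationary mixture is optimal.

Clearly (G) implies (S), and a concave $V$ satisfies (G) with $\Gamma=1$.

**Lemma 3.1.** *Condition (Z) implies (G) with $\Gamma=\|d_\mu^{\pi^*}/\mu\|_\infty/(1-\gamma)$. It also implies that $V^{\pi^*}(s)\ge V^\pi(s)$ for all $s$ and $\pi$, and that each controller in the support of $\pi^*$ is itself optimal.*

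## 4 Improper Learning using Exact Gradients

> **Algorithm 1 (Softmax PG; Zaki et al., 2022).** Given $\theta_0\in\mathbb R^M$ and $\eta>0$, set $\pi_t=\pi_{\theta_t}$ and $\theta_{t+1}=\theta_t+\eta\nabla_\theta V(\pi_\theta)|_{\theta=\theta_t}$.

**Lemma 4.1 (Smoothness).** *The gradient of $\theta\mapsto V(\pi_\theta)$ is Lipschitz with constant $\beta=1/(2(1-\gamma)^2)$.*

**Convergence Guarantees.** The following is our main result. All proofs are in the appendices.

**Theorem 4.2 (Convergence and sharp rate).** *Take any finite MDP, any controllers, any $\theta_0$, and $0<\eta<4(1-\gamma)^2$.*

1. *The mixtures $\pi_t$ converge to a stationary mixture $\pi_\infty$.*
2. *The limit $\Lambda=\lim_{t\to\infty}\eta t\,(V(\pi_\infty)-V(\pi_t))$ exists, is rational, and satisfies*
$$0\le\Lambda\le\frac{\lfloor M^2/4\rfloor}{M}\le\frac M4.$$
*It is zero exactly when $\pi_\infty$ has full support.*
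3. *If the support of $\pi_\infty$ has size $n$, and $A_m(\pi_\infty)<0$ for every $m$ outside it, then $\Lambda=n(M-n)/M$.*

*For every $M\ge2$, some instance with $\theta_0=0$ has $\Lambda=\lfloor M^2/4\rfloor/M$.*

**Corollary 4.3 (Global optimality).** *If (S) also holds, then $\pi_\infty$ is optimal and*

$$V^*-V(\pi_t)\le\frac{M/4+o(1)}{\eta t}.$$

*Moreover $\inf_tc_t>0$ for $\pi^*=\pi_\infty$, and hence whenever the optimal mixture is unique.*

**Remark 4.4.** The step size in (1) is $\eta=(1-\gamma)^2/(7\gamma^2+4\gamma+5)$. It is admissible here and gives the bound $(4M+o(1))/((1-\gamma)^2t)$. The leading term contains neither $c_t$ nor a distribution mismatch coefficient. Under (Z), Lemma 3.1 transfers the bound to any initial distribution $\rho$ at the cost of a factor $\|\rho/\mu\|_\infty$.

Theorem 4.2 rests on a general result about gradient ascent. An *exponential sum* on $\mathbb R^N$ is a finite real linear combination of functions $e^{\langle a,\theta\rangle}$ with $a\in\mathbb Q^N$. Let $\mathcal R$ be the algebra of quotients of exponential sums whose denominator never vanishes. Put $L_0(t)=t$ and $L_i(t)=\log L_{i-1}(t)$.

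**Theorem 4.5 (Iterated-logarithm expansion).** *Let $f\in\mathcal R$ be bounded above and have a $\beta$-Lipschitz gradient. Let $\theta_{t+1}=\theta_t+\eta\nabla f(\theta_t)$ with $0<\eta<2/\beta$. Then there are $k\in\{0,\dots,N\}$, pairwise orthogonal nonzero $b_1,\dots,b_k\in\mathbb Q^N$, and $\bar\theta\in\mathbb R^N$ such that*

$$\theta_t=b_1\log t+b_2\log\log t+\dots+b_kL_k(t)+\bar\theta+o(1).$$

*With $f_\infty=\lim_t f(\theta_t)$, we have $\eta t\,(f_\infty-f(\theta_t))\to\|b_1\|^2$, where $b_1:=0$ if $k=0$.*

**Technical Challenges.** (1) At the boundary of the simplex, the gradient can be as small as the value gap, so the usual Łojasiewicz argument does not bound the length of the trajectory. (2) Each stage of the induction is perturbed by the faster motion found at earlier stages. (3) The step size is constant, so discretization errors need not be negligible relative to the progress made in a step.

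**Discussion on $c_t$.** With ties, (1) can be vacuous even under its own hypothesis.

**Proposition 4.6.** *In Section 2.2 take $M=3$, $\varepsilon=0$, $\theta_0=0$ and $0<\eta<1$. Then (Z) holds with $\pi^*=(\frac12,\frac12,0)$, and $c_t\asymp t^{-1/2}$, while $V^*-V(\pi_t)\sim1/(2\eta t)$.*

The $o(1)$ in Corollary 4.3 depends on the instance. The next theorem gives an explicit bound and shows that this dependence is unavoidable.

**Theorem 4.7 (Finite-time rate).** *Let $\theta_0=0$, $B=(1-\gamma)^{-2}$ and $0<\eta\le1/(2B)$.*

1. *Under (G), for every $t\ge1$,*
$$V^*-V(\pi_t)\le11\,\Gamma B\Big(\frac{M}{B\eta t}\Big)^{1/M}.$$
2. *The system of Section 2.2 satisfies (Z), and (G) with $\Gamma=4$. There is $c=c(M,\eta)>0$ such that, for all small $\varepsilon>0$, its gap $V^*-V(\pi_t)$ is at least $\varepsilon/2$ whenever $t\le c\,\varepsilon^{-(M-1)}$.*

## 5 State-Dependent and Multi-Agent Softmax Policies

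**Theorem 5.1.** *Let $V$ be a rational function with no pole on a product of simplices with $M_1,\dots,M_q$ vertices. Parameterize each factor by a softmax. Suppose the resulting gradient is $\beta$-Lipschitz, and run gradient ascent with $0<\eta<2/\beta$. Then parts 1–3 of Theorem 4.2 hold, with $\lfloor M^2/4\rfloor/M$ and $n(M-n)/M$ replaced by their sums over the factors, and $M/4$ by $\sum_iM_i/4$.*

**Tabular MDPs.** If $\mu$ has full support, a stationary policy has no positive advantage and is therefore optimal. If each state also has a unique optimal action, part 3 gives

$$V^*-V(\pi_t)\sim\frac{|\mathcal S|(|\mathcal A|-1)}{|\mathcal A|\,\eta t},$$

whatever the rewards, transitions and initialization.

**Markov potential games.** Softmax gradient play is gradient ascent on the total potential, which is rational in the policies. Assume, as Zhang et al. (2022) do, that state visitation probabilities are bounded away from zero. At a stationary point, each agent then has no positive advantage in the MDP induced by the others, so the point is a Nash equilibrium. Hence, for $\eta<2/\beta$, gradient play converges to a single Nash equilibrium whether or not stationary policies are isolated. They ask for such a result after their Theorem 4. We do not treat their natural-gradient variant.

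## A Glossary of Symbols

1. $\Delta a_t=a_{t+1}-a_t$.
2. $a_t\sim b_t$ means $a_t/b_t\to1$, and $a_t\asymp b_t$ means that the ratio eventually lies between positive constants.
3. $c,C$ are positive constants that may change between occurrences. In Appendix B they may depend on the trajectory.
4. $L_i=L_i(t)$ is the $i$-fold logarithm.
5. $\Pi^\perp=I-\Pi$ for an orthogonal projection $\Pi$.

## B Proof of the Iterated-Logarithm Expansion

### B.1 An approximate Euler identity

We use Hironaka's theorem in the following form (Bierstone and Milman, 1988, Section 4). *If $g\not\equiv0$ is real analytic on a compact connected analytic manifold, there is a surjective analytic map from a compact analytic manifold under which the pullback of $g$ is, in suitable coordinates around each point, a monomial times a nonvanishing analytic function.*

**Lemma B.1.** *Let $D\in\mathcal R$, and put $F=-\log D$ on $\{D>0\}$. Let $\Pi$ be the orthogonal projection onto a subspace spanned by rational vectors. There is a finite set $\mathcal B\subset\mathbb Q^N\setminus\{0\}$ such that the following hold along every sequence of points $\xi$ with $0<D(\xi)\to0$.*

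*(a) $\liminf\|\nabla F\|>0$.*

*(b) If $\Pi\xi/F(\xi)\to b$, then for some $\nu\in(0,\frac12]$ depending only on $D,\Pi,b$,*

$$\langle\nabla F,b\rangle=1+O\big(D^\nu(1+\|\nabla F\|)+\|\Pi^\perp\nabla F\|\big).$$

*(c) If in addition $b\ne0$ and $\nabla F\to b/\|b\|^2$, then $b\in\mathcal B$.*

*Proof.* We may assume $D\not\equiv0$. For some positive integer $n$, $D$ is rational in the variables $e^{\xi(m)/n}$. Substitute $e^{\xi(m)/n}=\tan^2\phi_m$. Then $D=p/q$ for trigonometric polynomials $p,q$, with $q\ne0$ wherever $\prod_m\sin\phi_m\cos\phi_m\neq0$.

Apply Hironaka's theorem to $g=pq\prod_m\sin\phi_m\cos\phi_m$ on the torus. By unique factorization of analytic germs, each factor of $g$ also becomes a monomial times a unit. Cover the new manifold by finitely many coordinate cubes $\{|z_j|<1\}$, with these factorizations valid near their closures.

Every $\xi$ with $D(\xi)>0$ is represented in some cube by a point where $g\ne0$. For the coordinates that occur in the monomials, put $y_j=-\log|z_j|\ge0$. Near that point,

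$$\xi=\sum_jy_ja_j+\psi(z),\qquad F=\sum_jy_jn_j+\chi(z).\tag{3}$$

Here the $(a_j,n_j)\in\mathbb Z^{N+1}$ come from a finite list, and $\psi,\chi$ and their first derivatives are uniformly bounded. Differentiating with $\partial_{y_j}=-z_j\partial_{z_j}$ gives

$$|\langle\nabla F,a_j\rangle-n_j|\le Ce^{-y_j}(1+\|\nabla F\|).\tag{4}$$

(a) When $F$ is large, (3) gives an index $j$ with $n_j\ge1$ and $y_j\ge cF$. Apply (4) to it.

(b) Let $J=\{j:y_j\ge\nu F\}$. By (3), $(b,1)$ is within $C\nu+o(1)$ of the span of $\{(\Pi a_j,n_j):j\in J\}$. There are only finitely many such spans. So for small enough $\nu$, the vector $(b,1)$ eventually lies in this span, with coefficients that can be taken from a finite list. Form the same linear combination of the estimates (4), using $e^{-y_j}\le D^\nu$ for $j\in J$. Replacing $a_j$ by $\Pi a_j$ costs $O(\|\Pi^\perp\nabla F\|)$.

(c) Pass to a subsequence on which the cube and $J$ are fixed. Then $v=b/\|b\|^2$ lies in the span of $\{\Pi a_j:j\in J\}$, and (4) gives $\langle v,\Pi a_j\rangle=n_j$ for $j\in J$. These rational linear conditions determine $v$ uniquely. Hence $v$ and $b=v/\|v\|^2$ are rational and take finitely many values. ∎

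### B.2 The induction

Put $G_t=\nabla f(\theta_t)$ and $\kappa=1-\eta\beta/2\in(0,1)$. By smoothness, $f(\theta_t)$ is nondecreasing, and $\delta:=f_\infty-f\in\mathcal R$ satisfies

$$\delta(\theta_t)-\delta(\theta_{t+1})\ge\kappa\eta\|G_t\|^2.\tag{5}$$

In particular $G_t\to0$. Let $U_t$ be the closed ball of radius $\eta\|G_t\|$ about $\theta_t$.

Given pairwise orthogonal nonzero $v_1,\dots,v_k\in\mathbb Q^N$ and $\lambda_1,\dots,\lambda_k>0$, define functions in $\mathcal R$ by

$$x_i=e^{-\langle v_i,\theta\rangle},\qquad X_i=x_1\cdots x_i,\qquad D_0=\delta,\qquad D_i=D_{i-1}/x_i-\lambda_i,$$

with $X_0=1$. Then

$$\delta=\sum_{i=1}^k\lambda_iX_i+X_kD_k.\tag{6}$$

Call these data a *chain of length $k$* if the following hold.

- **(C1)** For $1\le i\le k$, $L_{i-1}\,x_i(\theta_t)$ has a finite positive limit.
- **(C2)** $D_k(\theta_t)\to0$.
- **(C3)** For some $\epsilon>0$, all large $t$ and $1\le i\le k$, we have $|\langle\nabla D_k,v_i\rangle|\le L_{i-1}^{-\epsilon}(1+\|\nabla D_k\|)$ on $U_t$.

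The empty data form a chain of length 0.

**Proposition B.2.** *Given a chain of length $k$, let $\Pi$ project onto $W=\{v_1,\dots,v_k\}^\perp$, and put $h_t=\eta X_k(\theta_t)$. Either $\Pi\theta_t$ converges, or the chain extends to length $k+1$ and*

$$D_k(\theta_t)\sum_{j<t}h_j\to\|v_{k+1}\|^{-2}.\tag{7}$$

*Proof.* Throughout, $t$ is large. Write

$$D=D_k,\quad F=-\log D,\quad d_t=D(\theta_t),\quad w_t=\Pi\theta_t,\quad g_t=\Pi\nabla D(\theta_t).$$

Each $X_i$ is constant in the directions of $W$, so (6) gives $\Pi\nabla\delta=X_k\Pi\nabla D$. Therefore

$$\Delta w_t=-h_tg_t\to0,\qquad \Pi\nabla D\text{ is }(\eta\beta/h_t)\text{-Lipschitz on }\theta_t+W.\tag{8}$$

Since $L_k'=1/(L_0\cdots L_{k-1})$, (C1) shows that $h_t/\Delta L_k$ has a finite positive limit. Set $\sigma_t=e^{-\epsilon L_k/2}$. Then $-\Delta\sigma_t\asymp h_t\sigma_t$, and $\sum_th_t\sigma_t^a<\infty$ for every $a>0$.

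**Step 1: the earlier directions are a small perturbation.** We claim that

$$\|\Pi^\perp\nabla D\|=O\big(\sigma_t(1+\|\Pi\nabla D\|)\big)\quad\text{on }U_t,\tag{9}$$

$$d_{t+1}-D(\theta_t-h_tg_t)=O\big(h_t\sigma_t(1+\|g_t\|^2)\big).\tag{10}$$

For $k=0$ both left sides vanish. For $k\ge1$ we have $\sigma_t=L_{k-1}^{-\epsilon/2}$, and (9) follows from (C3).

For (10), put $r_i=(X_i/X_k)(\theta_t)+\|g_t\|$, so that $1\le r_k\le\dots\le r_1$. Differentiating (6) along $v_i$ and using (9) gives $\eta\langle G_t,v_i\rangle=O(h_tr_i)$.

Travel from $\theta_t-h_tg_t$ to $\theta_{t+1}$ by adding the components of $\eta G_t$ along $v_k,v_{k-1},\dots,v_1$, in that order. By orthogonality the path stays in $U_t$. The segment parallel to $v_i$ lies within $O(h_tr_i)$ of $\theta_t$. On it, smoothness gives $\Pi\nabla\delta=O(h_tr_i)$. Since $X_k\sim X_k(\theta_t)$ on $U_t$, it follows from (9) that $\nabla D=O(r_i)$ there.

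By (C3), $D$ changes along this segment by $O(h_tr_i^2L_{i-1}^{-\epsilon})$. Since $(X_i/X_k)(\theta_t)\asymp L_i\cdots L_{k-1}=L_{i-1}^{o(1)}$, this proves (10).

By (8), $D(\theta_t-h_tg_t)\le d_t-\kappa h_t\|g_t\|^2$. So for a large constant $K$, the sequence $E_t=d_t+K\sigma_t$ satisfies

$$E_t-E_{t+1}>\tfrac\kappa2h_t\|g_t\|^2.\tag{11}$$

It decreases strictly to 0 and is therefore positive. Put $\ell_t=-\log E_t$ and $z_t=w_t/\ell_t$.

Call $t$ *regular* if $d_t\ge\sigma_t^{1/3}$. At regular times $E_t=d_t(1+O(d_t^2))$, and we set $u_t=\Pi\nabla F(\theta_t)=-g_t/d_t$ and $s_t=h_td_t$. Then $s_t=O(d_t)$, and

$$\Delta w_t=s_tu_t,\qquad \Delta\ell_t\ge\tfrac\kappa3s_t\|u_t\|^2.\tag{12}$$

Along regular times, consider any points $\xi_t\in U_t$ with $D(\xi_t)\sim d_t$. At these points (9) gives

$$\|\Pi^\perp\nabla F\|=O\big(d_t(1+\|\Pi\nabla F\|)\big).\tag{13}$$

By Lemma B.1(a), $\|u_t\|\ge c$ at regular times. By Lemma B.1(b), along any sequence of regular times with $z_t\to b$,

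$$\langle\nabla F(\xi_t),b\rangle=1+O\big(d_t^\nu(1+\|\Pi\nabla F(\xi_t)\|)\big).\tag{14}$$

**Step 2: $z_t$ is bounded, and $w_t$ converges if $z_t\to0$.** Suppose that for some $a\in[0,\frac12]$, the inequality $\|g_t\|\ge cE_t^{1-a}$ holds at all regular times. Whenever it holds, (11) gives

$$\|\Delta w_t\|\le C\int_{E_{t+1}}^{E_t}x^{a-1}\,dx.$$

Whenever it fails, $t$ is not regular. Then $E_t=O(\sigma_t^{1/3})$ and $\|\Delta w_t\|=O(h_t\sigma_t^{1/6})$, which is summable.

The choice $a=0$ is always available, because $\|u_t\|\ge c$. It yields $\|w_t\|=O(\ell_t)$. If $z_t\to0$, then (14) with $b=0$ permits $a=\nu>0$, so $\sum\|\Delta w_t\|<\infty$. This is the first alternative of the proposition.

From now on assume $R:=\limsup\|z_t\|>0$. Cauchy–Schwarz and (11) give $\|w_t\|=O(\sqrt{L_k})$. Along times at which $\|z_t\|$ is bounded away from zero, we therefore have $\ell_t=O(\sqrt{L_k})$. All large such times are regular.

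**Step 3: expansion of one step.** Consider a sequence of times along which $z_t\to b\ne0$ and $u_t$ is bounded. Put $v=b/\|b\|^2$, and let $u_t^\circ$ be the component of $u_t$ orthogonal to $b$. By (14), $u_t=(1+O(d_t^\nu))v+u_t^\circ$. We claim that

$$\Delta\ell_t=s_t\big(\|v\|^2+\vartheta_t\|u_t^\circ\|^2+O(d_t^\nu)\big)\quad\text{for some }\vartheta_t\in[\kappa,2].\tag{15}$$

First move from $\theta_t$ by $s_tu_t^\circ$. By (8), this lowers $D$ by $s_td_t\vartheta_t\|u_t^\circ\|^2$ with $|\vartheta_t-1|\le1-\kappa$.

Next move by $s_t(u_t-u_t^\circ)$. This segment lies in $U_t\cap(\theta_t+W)$, within $O(s_t)$ of $\theta_t$. At that distance (8) gives $\Pi\nabla D=O(d_t)$ and $D=d_t(1+O(s_t))$. The mean value theorem and (14) show that $D$ falls by a further $s_td_t(\|v\|^2+O(d_t^\nu))$.

The remaining contributions to $\Delta E_t$, from (10) and from $K\Delta\sigma_t$, are $O(h_t\sigma_t)=O(s_td_t^2)$. Dividing by $E_t$ and taking logarithms proves (15).

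**Step 4: $z_t$ converges to a point of $\mathcal B$.** Put $\alpha_t=\Delta\ell_t/\ell_{t+1}\in(0,1)$ and $p_t=\Delta w_t/\Delta\ell_t$. Then $\Delta z_t=\alpha_t(p_t-z_t)$. Since $\ell_t\to\infty$, we have $\prod(1-\alpha_t)=0$ and so $\sum\alpha_t=\infty$. At regular times, (12) gives $\|p_t\|\le3/(\kappa\|u_t\|)=O(1)$.

Let $\mathcal K\subset W$ be compact and disjoint from $\mathcal B\cup\{0\}$. We claim that for some $c>0$ and all large $t$,

$$z_t\in\mathcal K\ \Longrightarrow\ \|z_{t+1}\|\le\|z_t\|-c\alpha_t.\tag{16}$$

Along such times $\|w_t\|\to\infty$ and $\Delta w_t\to0$. Expanding $\|w_{t+1}\|$ gives

$$\|z_{t+1}\|-\|z_t\|=\alpha_t\Big(\frac{\langle p_t,z_t\rangle}{\|z_t\|}-\|z_t\|+o(1)\Big).$$

If (16) fails, some subsequence has $z_t\to b\in\mathcal K$ and $\liminf\langle p_t,b\rangle\ge\|b\|^2$. On it $p_t$ stays away from zero, so $u_t$ is bounded. By (14) and (15),

$$\langle p_t,b\rangle=\frac{1+o(1)}{\|b\|^{-2}+\vartheta_t\|u_t^\circ\|^2}.$$

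Hence $u_t^\circ\to0$, and (13) gives $\nabla F(\theta_t)\to b/\|b\|^2$. Lemma B.1(c) puts $b$ in $\mathcal B$, a contradiction. This proves (16).

At all times,

$$\|z_{t+1}\|=(1-\alpha_t)\|z_t\|+o(1).\tag{17}$$

Take $r\in(0,R)$ that is not the norm of a point of $\mathcal B$. Apply (16) to a thin shell with outer radius $r$, and (17) to the ball it surrounds. For large $t$, $\|z_t\|\le r$ then implies $\|z_{t+1}\|\le r$. Since the limit superior is $R$, eventually $\|z_t\|>r$. Thus $\|z_t\|\to R$, and all large times are regular. Now (17) gives $\alpha_t\to0$, so $\Delta z_t=O(\alpha_t)\to0$.

Some $b\in\mathcal B$ is a limit point of $z_t$, since otherwise (16) would give $\sum\alpha_t<\infty$. If $z_t\not\to b$, the sequence crosses a fixed small annulus about $b$, disjoint from $\mathcal B\cup\{0\}$, infinitely often. Each crossing requires $\sum\alpha_t\ge c$, so by (16) it lowers $\|z_t\|$ by a fixed amount. This contradicts the convergence of $\|z_t\|$. Hence $z_t\to b$.

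Set $v_{k+1}=v=b/\|b\|^2$, a nonzero rational vector in $W$.

**Step 5: conditions (C2) and (C1).** By (11) and $\|u_t\|\ge c$,

$$\sum_ts_td_t^\nu(1+\|u_t\|)\le C\sum_t(E_t-E_{t+1})E_t^{\nu-1}<\infty.\tag{18}$$

Put $H_t=\ell_t-\langle v,w_t\rangle=-\log(D/x_{k+1})(\theta_t)+o(1)$. Then

$$\Delta H_t\ge s_t\big(c\|u_t-v\|^2-Cd_t^\nu\big).\tag{19}$$

This follows from (12) when $\|u_t\|\ge6\|v\|/\kappa$, and from (15) otherwise. By (18), $H_t$ has a limit in $(-\infty,\infty]$.

Suppose the limit is infinite. Lemma B.1(a), applied to $D/x_{k+1}$, gives $\|\nabla F(\theta_t)-v\|\ge c$. By (13), $\|u_t-v\|$ is also bounded away from zero. Then (19) gives $\Delta H_t\ge c\|\Delta w_t\|$, so $\liminf H_t/\ell_t\ge c\|b\|>0$. This is impossible, because $H_t/\ell_t\to1-\langle v,b\rangle=0$.

So $(D/x_{k+1})(\theta_t)$ has a finite positive limit. Taking it as $\lambda_{k+1}$ gives (C2).

Let $T_t=\|v\|^2\sum_{t_0\le j<t}s_j$ for a large fixed $t_0$. By (14) and (18), $\langle v,w_t\rangle-T_t$ converges. Hence $d_te^{T_t}\to\omega$ for some $\omega\in(0,\infty)$. Since $s_t\to0$,

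$$e^{T_{t+1}}-e^{T_t}\sim\|v\|^2h_td_te^{T_t}\sim\omega\|v\|^2h_t.$$

Summing, and using $\sum h_t=\infty$, proves (7). Because $\sum_{j<t}h_j$ is asymptotic to a positive multiple of $L_k$, (C1) follows.

**Step 6: condition (C3).** Write $\delta=\zeta+X_{k+1}D_{k+1}$, where $\zeta=\sum_{i\le k+1}\lambda_iX_i$. By (C1), $\nabla\zeta=O(1/t)$ on $U_t$, and $X:=X_{k+1}(\theta_t)=t^{-1+o(1)}$. By (5) and (C2),

$$\|G_t\|^2=O(\|G_t\|/t)+o(X),$$

so $\|G_t\|^2=o(X)$. The oscillation of $\delta-\zeta$ on $U_t$ is then $O(\|G_t\|^2+\|G_t\|/t)=o(X)$. Hence, uniformly on $U_t$, we have $D_{k+1}\to0$ and $D\sim d_t\asymp1/L_k$.

On $U_t$ we also have $\nabla D_{k+1}=-(\lambda_{k+1}+D_{k+1})(\nabla F-v)$. Estimate (14) now applies to every choice of $\xi_t\in U_t$, and so holds uniformly. It gives

$$\langle\nabla D_{k+1},v\rangle=O\big(L_k^{-\nu}(1+\|\nabla D_{k+1}\|)\big).$$

For $i\le k$, orthogonality gives $\langle\nabla D_{k+1},v_i\rangle=\langle\nabla D,v_i\rangle/x_{k+1}$. Here $\|\nabla D\|=O(1+\|\nabla D_{k+1}\|)$ and $1/x_{k+1}=O(L_k)=L_{i-1}^{o(1)}$. So (C3) holds for the extended chain, with a smaller $\epsilon$. ∎

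### B.3 Proof of Theorem 4.5

Start with the empty chain and apply Proposition B.2 repeatedly. The $v_i$ are orthogonal, so after $k\le N$ extensions $\Pi\theta_t$ converges. By (C1), each $\langle v_i,\theta_t\rangle-L_i$ converges. This is the asserted expansion, with $b_i=v_i/\|v_i\|^2$.

If $k\ge1$, then (7) for the first extension reads $\eta t\,\delta(\theta_t)\to\|b_1\|^2$.

If $k=0$, then $\theta_t$ converges. If $\delta(\theta_t)$ is eventually zero, there is nothing to prove. Otherwise Lemma B.1(b), with $\Pi=I$ and $b=0$, gives $\|G_t\|/\delta(\theta_t)\to\infty$. By (5), $1/\delta(\theta_{t+1})-1/\delta(\theta_t)\to\infty$, so $t\,\delta(\theta_t)\to0$. ∎

## C Proofs for MDPs

### C.1 Proof of Lemma 3.1

Put $a(s)=\sum_m\pi^*(m)\tilde A^\pi(s,m)\ge0$. The performance difference identity (Kakade and Langford, 2002) states that

$$V^{\pi^*}(\rho)-V^\pi(\rho)=\frac1{1-\gamma}\sum_sd_\rho^{\pi^*}(s)a(s)$$

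for every $\rho$. This gives domination at every state. Together with (2) and $d_\mu^\pi\ge(1-\gamma)\mu$, it also gives (G).

If $\pi^*(m)>0$, both directions $\pm(e_m-\pi^*)$ are feasible at $\pi^*$. Since $\pi^*$ maximizes the value at every state, the derivative $(I-\gamma P_{\pi^*})^{-1}\tilde A^{\pi^*}(\cdot,m)$ of the value vector vanishes. So $\tilde A^{\pi^*}(\cdot,m)=0$, which means that $V^{\pi^*}$ solves the Bellman equation of $K_m$. ∎

### C.2 Proof of Lemma 4.1

We use the likelihood-ratio argument, as in Yuan et al. (2022). Fix a direction $u$. Let $\Sigma$ be the variance of $u(m)$ under $m\sim\pi_\theta$, so that $\Sigma\le(\max u-\min u)^2/4\le\|u\|^2/2$. Let $m_i$ be the controller drawn in round $i$, and put $\Psi_n=\sum_{i=0}^n(u(m_i)-\langle\pi_\theta,u\rangle)$.

The second derivative along $u$ of the expected reward $\mathbb E r_n$ in round $n$ is

$$\mathbb E[r_n\Psi_n^2]-(n+1)\Sigma\,\mathbb Er_n.$$

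Both terms lie in $[0,(n+1)\Sigma]$. The claim follows from $\sum_n(n+1)\gamma^n=(1-\gamma)^{-2}$. ∎

### C.3 Proofs of Theorems 4.2 and 5.1 and Corollary 4.3

The function $f(\theta)=V(\pi_\theta)$ is bounded and belongs to $\mathcal R$, so Theorem 4.5 applies. By the expansion, every coordinate of $\theta_t$, and every difference of coordinates, has a limit in $[-\infty,\infty]$. Hence $\pi_t(m)=1/\sum_je^{\theta_t(j)-\theta_t(m)}$ converges. Also $\sum_m\theta_t(m)$ is constant in $t$, and $|\Delta\theta_t(j)|\le C\pi_t(j)$ by (2).

**Stationarity.** We use conservation of the sum, as Agarwal et al. (2021) do. Suppose $A_m(\pi_\infty)>0$. Then $\theta_t(m)$ eventually increases, and $\pi_t(m)\to0$ because the gradient tends to zero. So some coordinate tends to $+\infty$, and by conservation some coordinate $j$ tends to $-\infty$. For large $t$,

$$|\Delta\theta_t(j)|\le Ce^{\theta_t(j)-\theta_t(m)}\pi_t(m)\le Ce^{-\theta_t(m)}\Delta\theta_t(m).$$

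Since $\Delta\theta_t(m)\to0$, the right side is summable by comparison with $\int e^{-x}dx$. This contradicts $\theta_t(j)\to-\infty$.

**The constant.** We have $\Lambda=\|b\|^2$, where $b=b_1$ is rational and its coordinates sum to zero. Moreover

$$\pi_t(j)=t^{\,b(j)-\max b+o(1)}.\tag{20}$$

If $b\ne0$, let $j$ minimize $b(j)$. Then $\theta_t(j)\to-\infty$, so $\sum_t\pi_t(j)=\infty$. By (20), $\max b-\min b\le1$. Thus $b$ is obtained from a point of $[0,1]^M$ by subtracting its mean. The squared norm after centering is convex, and equals $n(M-n)/M$ at a vertex with $n$ ones. Therefore $\Lambda\le\lfloor M^2/4\rfloor/M$.

Further, $\Lambda=0$ exactly when $\theta_t$ converges. By conservation of the sum, this happens exactly when $\pi_\infty$ has full support.

**Part 3.** On the support of $\pi_\infty$, (20) gives $b(j)=\max b$. If $A_j(\pi_\infty)<0$, then $\sum_{i<t}\pi_i(j)=O(1+|\theta_t(j)|)=O(\log t)$. By (20), $b(j)\le\max b-1$, and equality holds by the range bound above. So $\Lambda=n(M-n)/M$.

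**Sharpness.** Take one state. Let $n=\lfloor M/2\rfloor$ controllers earn 1, let the others earn 0, and set $\theta_0=0$. By stationarity and symmetry, $\pi_\infty$ is uniform on the first group. Part 3 gives $\Lambda=\lfloor M^2/4\rfloor/M$.

For Theorem 5.1, the parameter sum is conserved in each factor. The arguments above apply to each block of $\theta_t$ and $b_1$, and the squared norms of the blocks add.

For Corollary 4.3, the rate is immediate. If $\pi_\infty(m)>0$, then $\pi_t(m)$ is a positive sequence with a positive limit, so its infimum is positive. ∎

### C.4 Proof of Theorem 4.7, part 1

Put $y_t(m)=e^{-\theta_t(m)}$, $Z_t=\sum_me^{\theta_t(m)}$ and $\tau_t=\sum_{i<t}\eta/Z_i$. Let $\mathrm{gap}_t=V^*-V(\pi_t)$, which is nonincreasing. Conservation of the sum gives $\prod_my_t(m)=1$.

We have $|A_m|\le B$, and $1-x\le e^{-x}\le1-x+x^2$ for $|x|\le1$. Since $y_t(m)\pi_t(m)=1/Z_t$,

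$$0\le\Delta y_t(m)+A_m(\pi_t)\Delta\tau_t\le\eta^2G_t(m)^2\,y_t(m).\tag{21}$$

By (5), $\sum_t\eta^2\|G_t\|^2\le\eta/(\kappa(1-\gamma))\le1$. Hence $\prod_t(1+\eta^2\|G_t\|^2)\le e$.

Let $\Phi_t=\sum_m\pi^*(m)y_t(m)>0$, so that $\Phi_0=1$. By (21) and (G),

$$\Phi_{t+1}\le(1+\eta^2\|G_t\|^2)\Phi_t-\mathrm{gap}_t\,\Delta\tau_t/\Gamma.$$

Dividing by the partial products and summing gives $\tau_t\,\mathrm{gap}_t\le e\Gamma$.

Likewise, (21) gives $y_i(m)\le Y:=e(1+B\tau_t)$ for all $i\le t$. Since $e^{\theta_i(m)}=\prod_{j\ne m}y_i(j)$, we get $Z_i\le MY^{M-1}$. Thus $B\eta t/M\le B\tau_tY^{M-1}\le Y^M$. Finally,

$$Y\,\mathrm{gap}_t\le e(1+e)\Gamma B\le11\,\Gamma B,$$

and the claim follows. ∎

## D Details of the Two-State System

Write $p=\pi(1)$, $q=\pi(2)$ and $x=1-p-q$. The optimal value is 2 in both states. The gaps of $\pi$ from states $\mathsf a$ and $\mathsf b$ are

$$\varepsilon p+x\big(1+\tfrac q2\big)\qquad\text{and}\qquad\varepsilon p+x\big(\tfrac32+\tfrac q2\big).$$

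For a controller that earns 1, the advantage is the gap at the current state minus half the gap at the next state. Each gap is at least half the other. So (Z) holds for every $\pi^*$ supported on such controllers, and Lemma 3.1 gives (G) with $\Gamma=4$.

Averaging over the two states gives $V^*-V(\pi)=\varepsilon p+x(\frac54+\frac q2)$. Therefore, for $j\ge3$,

$$A_1=x\big(\tfrac54+q\big)-\varepsilon(1-p),\qquad A_1-A_2=\tfrac x2-\varepsilon,$$

$$-A_j=\tfrac54(1-x)+q\big(\tfrac12-x\big)-\varepsilon p\ \ge\ \tfrac34(1-x).\tag{22}$$

### D.1 Proof of Proposition 4.6

By Corollary 4.3, $x_t\to0$. So $\Lambda>0$ and $x_t\asymp1/t$. By (2) and (22),

$$\Delta\big(\theta_t(1)-\theta_t(2)\big)=\eta\big[(p_t-q_t)A_1+q_tx_t/2\big].$$

Since $A_1\ge0$, induction gives $p_t\ge q_t$, and this increment is at least $\eta q_tx_t/2$. If $q_t$ had a positive limit, we would get $p_t/q_t\to\infty$, which is impossible. Hence $q_t\to0$, $p_t\to1$ and $\theta_t(1)-\theta_t(3)=\log t+O(1)$.

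Next, $\Delta\theta_t(2)=O(q_t/t)$, so $\theta_t(2)=o(\log t)$. The parameters sum to zero, so $b_1=(\frac12,0,-\frac12)$ and $\Lambda=\frac12$. By (20), $q_t=t^{-1/2+o(1)}$. The increments of $\theta_t(2)$ are therefore summable, and $\theta_t(1)=\frac12\log t+O(1)$. Thus $c_t\asymp q_t\asymp t^{-1/2}$. ∎

### D.2 Proof of Theorem 4.7, part 2

Here $\eta\le\frac18$, and constants depend only on $M$ and $\eta$. By (22), $-\varepsilon\le A_1\le x(\frac94-x)$. Hence $A_1^2\le2x+\varepsilon^2$ and $\eta A_1^2\le x/4+\varepsilon$. By (21),

$$\Delta\big(y_t(2)-y_t(1)\big)\ge(A_1-A_2-\eta A_1^2)\,\Delta\tau_t\ge(x_t/4-2\varepsilon)\,\Delta\tau_t.$$

At the first step, $x_0\ge\frac13$ and $\Delta\tau_0=\eta/M$. So with $a=\eta/(12M)$,

$$y_t(2)-y_t(1)\ge a-2\varepsilon\tau_t\qquad(t\ge1).$$

Let $T$ be the first time with $\tau_T>a/(4\varepsilon)$. For $1\le t<T$ we have $y_t(2)\ge y_t(1)+a/2$. Thus $q_t\le\frac12$, and the gap is at least $\varepsilon(1-q_t)\ge\varepsilon/2$. The same bound on the gap holds at $t=0$.

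It remains to bound $T$ from below. For $j\ge3$, (22) shows that $y_t(j)\ge1$. Since $\prod_my_t(m)=1$, controller 1 or controller 2 has the largest probability, so $1-x_t\ge1/M$. By (21) and (22), $y_t(j)\ge3\tau_t/(4M)$. For $1\le t<T$ it follows that

$$Z_t\ge\frac1{y_t(1)}=y_t(2)\prod_{j\ge3}y_t(j)\ge\frac a2\Big(\frac{3\tau_t}{4M}\Big)^{M-2}.$$

Every increment of $\tau_t$ is at most $\eta/M$, because $Z_t\ge M$. While $\tau_t\in[a/(8\varepsilon),a/(4\varepsilon)]$, the increments are $O(\varepsilon^{M-2})$. Crossing this interval therefore takes $\Omega(\varepsilon^{-(M-1)})$ steps. ∎

## E Discussion

Like (1), our results assume exact gradients. They do not improve the sample complexity bounds that Zaki et al. give for their actor-critic methods, and we do not know whether Theorem 4.5 survives gradient noise. Under (G), the worst-case number of iterations needed for accuracy $\varepsilon$ lies between the orders $\varepsilon^{-(M-1)}$ and $\varepsilon^{-M}$. The exact exponent remains open.
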